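# The Learning Capacity of Deterministic Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning capacity of a machine is the largest gap between its true and empirical risks, over all distributions and all bounded losses. A machine that trains on a few randomly chosen examples out of $m$ has capacity $O(1/m)$, whereas the general bounds known for deterministic, permutation-invariant machines are of order $m^{-1/2}$ at best. In this paper, we ask whether randomness is responsible for this difference. In Vapnik's General Setting of Learning, it is not. Every deterministic rule can be converted into a deterministic machine with nearly the same risk and capacity $O(1/m)$. The constant does not depend on the observation space, the hypothesis space or the loss, and the rate is optimal even among randomized machines. Randomness does help when more is demanded. If two losses must be controlled at once, the optimal deterministic rate is $m^{-1/2}$ in the worst case. If the machine must release a subsample that represents the distribution, it is $m^{-1/4}$. Randomized machines achieve $O(1/m)$ in both cases.

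## I. Introduction

We work in Vapnik's General Setting of Learning [2]. A learning machine $\mathcal L$ receives $m$ i.i.d. observations and returns a hypothesis $H$, which is judged by a bounded loss. Alabdulmohsin [1] assigned to each machine a *learning capacity* $C^{(m)}(\mathcal L)$, which measures in total variation how much $H$ can reveal about a random training example. He showed that it is the best bound on the difference between true and empirical risks that holds for all distributions and losses.

Two machines are compared in [1]. The first returns the average of $m$ bits, and its capacity is asymptotic to $1/\sqrt{2\pi m}$. The second returns a random training example, and its capacity is at most $1/m$. The gain is attributed there to randomness. *Can a deterministic machine do as well?* As in [1], machines are invariant to permutations of the training set. Without this convention, the order of the examples would be a free random seed.

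Earlier work leaves this question open. The bounds in [1], [3] for finite observation spaces, finite hypothesis spaces, and empirical risk minimization over VC classes are of order $m^{-1/2}$ or larger. The rate $1/m$ is obtained by subsampling, by adding noise, or from stable compression schemes [4], whose output rarely changes when an example is replaced. The last route is closed in general. A deterministic machine on bits that switches its answer somewhere between $m/4$ and $3m/4$ ones changes its output with probability $\Omega(m^{-1/2})$ under some distribution. Privacy without noise has been studied under assumptions on the distribution [5], and the randomness needed for replicability and differential privacy is studied in [6]. Learning capacity allows no assumption on the distribution.

In this paper, we show that determinism costs nothing in the rate for any single loss, and we determine what it costs for two more demanding tasks. The main obstacle is that an unordered sample may offer no usable randomness at all. By Ramsey's theorem, any function of $m$ distinct integers that takes finitely many values is constant on the subsets of some infinite set. We overcome this with a structural argument. If the table of losses on the sample is complicated, it is unpredictable under every distribution and can serve as a seed. Otherwise, the sample consists mostly of a few blocks of interchangeable points. The lengths of the blocks then supply enough randomness to choose among them, and no randomness is needed inside a block.

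Several ingredients have precedents. The input is used as a seed in [7], and a random function serves as an extractor for a small family of sources in [8]. Our rounding of block lengths is a greedy form of chairman assignment [9]. Its analysis extends that of one-bit Bernstein approximation [10] from a binomial count to counts in data-dependent intervals. Blocks, and the structures obtained by deleting vertices, are studied for ordered graphs in [11]. The second-moment bound from stability is classical [12], and our use of Ramsey's theorem follows [13].

We begin with the combinatorial and probabilistic concepts that the construction needs, and then prove the main theorem. Afterwards, we examine finite observation spaces, several losses, and subsampling.

## II. Notation

The observation space $\mathcal Z$ is a Borel subset of $\mathbb R$, and all maps are measurable. After relabeling, this covers every countable space and every standard Borel space. The order on $\mathcal Z$ need not be related to the loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$.

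The training set is $S_m=\{Z_1,\dots,Z_m\}$, drawn i.i.d. from $P$. A machine or rule is *deterministic* if its output is a function of the multiset of its examples. Its risk is $R(\mathcal L)=\mathbb E\int\ell(H,z)\,dP(z)$, and its excess risk is $R(\mathcal L)-\inf_h\int\ell(h,z)\,dP(z)$.

Let $Z_{trn}$ be a uniformly chosen training example. The mutual affinity $\mathcal I_{\mathcal P}(Z_{trn},H)$ is the total variation distance between the law of $(Z_{trn},H)$ and the product of its marginals. Equivalently,

$$\mathcal I_{\mathcal P}(Z_{trn},H)=\sup_{0\le f\le1}\frac1m\,\mathbb E\sum_{i=1}^m\Big[f(Z_i,H)-\int f(z,H)\,dP(z)\Big].\tag{1}$$

The capacity is $C^{(m)}(\mathcal L)=\sup_P\mathcal I_{\mathcal P}(Z_{trn},H)$. By (1), applying a function to $H$ cannot increase it.

We write $Z_i=Q(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$ and $Q$ is the nondecreasing quantile function of $P$. The sorted sample is $z_1\le\dots\le z_m$, so that $z_j=Q(U_{(j)})$. For a set of *positions* $T\subseteq[m]$, the corresponding multiset of examples is $z_T$.

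A *test* is a function $g(u,h)\in[-1,1]$ with $|\int_0^1g(u,h)\,du|\le m^{-1/2}$ for every $h$. It is *centered* if these integrals vanish. We put

$$\Gamma_g(h)=\sum_{i=1}^m g(U_i,h).$$

By (1), if $\mathbb E\,\Gamma_g(H)\le K$ for all $P$ and all centered tests, then the capacity is at most $K/m$.

Two classical results will be used. Hoeffding's inequality [14] states that a sum of independent centered variables, with ranges of lengths $b_i$, exceeds $t$ in absolute value with probability at most $2\exp(-2t^2/\sum b_i^2)$. Ramsey's theorem [15] states that every finite coloring of the $m$-subsets of $\mathbb N$ is constant on the $m$-subsets of some infinite set.

## III. Fundamental Concepts

Fix a deterministic rule $A$ on $n$ examples and a number $0<\epsilon\le1/4$. Put

$$r=n+1,\qquad \delta=\frac{\epsilon}{18(3r+2)}.$$

In this section, the values of the loss are multiples of $\epsilon$. Implied constants depend only on $n$ and $\epsilon$, and $m$ is sufficiently large in terms of them.

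### A. Patterns and Blocks

Our first concept records how $A$ performs within the training set.

**Definition 1 (Pattern).** The *pattern* $\phi$ of a sample assigns to each $r$-set of positions $Y=\{y_1<\dots<y_r\}$ the color

$$\phi(Y)=\big(\ell(A(z_{Y\setminus\{y_t\}}),z_{y_t})\big)_{t=1}^r .$$

We write $\phi|B$ for the pattern induced on the positions in $B$, renumbered in order, and $\phi-D$ for the pattern left after deleting $D$.

There are $O(1)$ colors, and $\phi|B$ is the pattern of $z_B$.

**Definition 2 (Blocks).** There is a *cut* between positions $i$ and $i+1$ if some $(r-1)$-set $W$ avoiding both satisfies $\phi(W\cup\{i\})\ne\phi(W\cup\{i+1\})$. We call $W$ a *witness*. The cuts divide the positions into intervals called *blocks*.

**Example 1.** Let $n=1$ and $A(z)=z$. For bits with the loss $\mathbb I\{h\ne z\}$, the blocks are the zeros and the ones. For distinct numbers with the loss $\mathbb I\{z<h\}$, there is a single block, and the pattern carries no randomness.

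**Lemma 1.**

1. The color of $Y$ depends only on how many elements it has in each block.
2. When positions are deleted, the survivors of a block lie in one block. A cut survives if its two positions and a witness survive.
3. If each block that loses positions keeps at least $r$, then no blocks merge.

*Proof.* Moving an element of $Y$ to an unoccupied neighbor in its block preserves the color. We can therefore push all elements to the left ends of their blocks, which proves 1. Part 2 follows from 1 and the definition. For 3, any witness can be replaced by one with the same block counts among the survivors, avoiding the two positions next to the cut. ∎

### B. Fragmentation

**Definition 3.** A block is *heavy* if its length exceeds $\delta m$. The *fragmentation* of a pattern on $[m]$ with block lengths $N_a$ is

$$\lambda=\sum_a\min\{N_a/m,\delta\}=1-\sum_a(N_a/m-\delta)_+ .$$

The pattern is *fragmented* if $\lambda>\epsilon$, and *coarse* otherwise.

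The next lemma shows that fragmentation certifies unpredictability, whatever the distribution.

**Lemma 2.** Let $\phi$ be a fragmented pattern on $[m]$, let $\psi$ be any pattern on $[2m]$, and let $B$ be a uniformly random $m$-subset of $[2m]$. Then

$$\Pr(\psi|B=\phi)\le m^{-3r-1}.$$

*Proof.* See Appendix A. ∎

As a result, any random choice of positions made on fragmented patterns can be fixed in advance.

**Lemma 3.** For each fragmented $\phi$, let $\mu_\phi$ be a distribution on $n$-subsets of $[m]$. There are $n$-subsets $T_\phi$ such that, for every $P$ and every function $g$ with $|g|\le1$,

$$\Big|\,\mathbb E\,\mathbb I\{\phi\text{ fragmented}\}\Big[\Gamma_g(z_{T_\phi})-\sum_T\mu_\phi(T)\,\Gamma_g(z_T)\Big]\Big|\le1,$$

where $\phi$ is the pattern of $S_m$.

*Proof.* Draw the $T_\phi\sim\mu_\phi$ independently. Let $B(T)$ denote the elements of $B$ whose ranks in $B$ belong to $T$. For a pattern $\psi$ on $[2m]$, a position $i\in[2m]$ and an $n$-set $Y\subseteq[2m]$, put

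$$\xi(\psi,i,Y)=\sum_{\phi\text{ fragmented}}\mathbb E_B\,\mathbb I\{\psi|B=\phi,\ i\in B\}\Big[\mathbb I\{B(T_\phi)=Y\}-\mu_\phi\{T:B(T)=Y\}\Big].$$

The terms are independent and centered, with ranges of lengths at most $b_\phi=\Pr(\psi|B=\phi)$. By Lemma 2, $\sum b_\phi^2\le m^{-3r-1}$. Hence $|\xi|>(2m)^{-r}$ has probability $\exp(-\Omega(m^{r+1}))$. There are only $\exp(O(m^r))$ triples $(\psi,i,Y)$, so we can fix the $T_\phi$ with $|\xi|\le(2m)^{-r}$ for all of them.

Now generate the $U_i$ as a random half of $2m$ uniform points $u_1<\dots<u_{2m}$, and let $\psi$ be the pattern of their images under $Q$. Given these points, the expectation in the lemma equals $\sum_{i,Y}\xi(\psi,i,Y)\,g(u_i,Q(u_Y))$. This sum has at most $(2m)^r$ terms. ∎

### C. Skeletons

On coarse patterns, we shall use the lengths of the heavy blocks. The blocks depend on the data, so these lengths need not be multinomial. The following concept, used only in the analysis, deals with this difficulty.

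**Definition 4 (Skeleton).** Let $\tau$ be uniform on $[\delta m/2,\delta m]$ and independent of the sample. The *skeleton* $\sigma$ lists, for each block longer than $\tau$, the $U$-values of its first $r$ and last $r$ positions.

At most $2/\delta$ blocks are listed, and they include all heavy blocks. The $a$-th listed block spans an interval $I_a\subseteq[0,1]$ of length $p_a$, determined by $\sigma$. From now on, $N_a$ is the number of $U_i$ in $I_a$, and $N=(N_a)$. We set $N_a=p_a=0$ if fewer than $a$ blocks are listed. A prime marks a quantity computed after $U_1$ is replaced by an independent copy $U'$, with the same $\tau$.

**Lemma 4.** We have $\Pr(\sigma\ne\sigma')=O(1/m)$. Moreover, $\mathbb E\,\Gamma_g(\sigma)^2=O(m)$ for every test $g(u,\sigma)$. In particular, $\mathbb E(N_a-mp_a)^2=O(m)$.

*Proof.* For the first claim, it suffices by exchangeability to show that deleting a random one of $m+1$ points changes their skeleton with probability $O(1/m)$.

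Choose a minimal set of cuts dividing $[m+1]$ into pieces, each of which is a listed block or has length at most $\tau$. By minimality, any two adjacent pieces have total length above $\tau$. So there are $O(1)$ pieces. Protect the points of the skeleton, together with the two positions and a witness of each chosen cut. The deleted point is protected with probability $O(1/m)$.

If it is not protected, the chosen cuts survive. By Lemma 1, the survivors of each listed block form a block, and no other block is longer than $\tau$. The skeleton is then unchanged unless the block of the deleted point had a length in $(\tau,\tau+1]$. This has probability at most $2/(\delta m)$ over $\tau$.

For the second claim, let $\sigma''$ be the skeleton after both $U_1$ and $U_2$ are replaced. It is independent of $(U_1,U_2)$, so

$$\mathbb E\,g(U_1,\sigma)g(U_2,\sigma)=\mathbb E\Big(\int g(u,\sigma'')\,du\Big)^2+O(1/m)=O(1/m).$$

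Expanding $\Gamma_g(\sigma)^2$ gives the bound. For the last claim, take $g=\mathbb I\{u\in I_a\}-p_a$. ∎

**Lemma 5 (Shift Lemma).** Fix $a\ne b$, and let $v=\mathbf e_a-\mathbf e_b$ be the difference of the corresponding unit vectors. Let $\Phi(\sigma,\nu)=O(1)$ be defined for all integer vectors $\nu$, and let it vanish if $\sigma$ lists fewer than $\max\{a,b\}$ blocks. Then, for every test $g$,

$$\mathbb E\,\Gamma_g(\sigma)\big[\Phi(\sigma,N+v)-\Phi(\sigma,N)\big]=O(1).$$

*Proof.* Write $\Gamma=\Gamma_g(\sigma)$. Since $|\Gamma|\le m$, events of probability $O(1/m)$ may be ignored. A listed block has $N_a>\delta m/2$. By Lemma 4 and Chebyshev's inequality, we may therefore set $\Phi=0$ unless $p_a,p_b\ge\delta/4$. All expectations below are restricted to that event.

Exchanging $U_1$ and $U'$ gives

$$\mathbb E\,\frac{\mathbb I\{\sigma=\sigma',\,U_1\in I_a,\,U'\in I_b\}}{p_ap_b}\,\Gamma\,\Phi(\sigma,N)
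=\mathbb E\,\frac{\mathbb I\{\sigma=\sigma',\,U'\in I_a,\,U_1\in I_b\}}{p_ap_b}\,\Gamma'\,\Phi(\sigma,N').$$

On the event on the right, $N'=N+v$ and $|\Gamma'-\Gamma|\le2$. We replace $N'$ by $N+v$ and $\Gamma'$ by $\Gamma$, and then drop the condition $\sigma=\sigma'$ on both sides. The total cost is $O(1)$. Integrating over $U'$ and using symmetry in the $U_i$ yields

$$\mathbb E\,\frac{N_a}{mp_a}\,\Gamma\,\Phi(\sigma,N)=\mathbb E\,\frac{N_b}{mp_b}\,\Gamma\,\Phi(\sigma,N+v)+O(1).$$

By Cauchy–Schwarz and Lemma 4, replacing either ratio by $1$ costs $O(m^{-1}\sqrt m\sqrt m)=O(1)$. ∎

## IV. Main Results

Running $A$ on $n$ randomly chosen training examples gives risk $R(A)$ and capacity at most $n/m$. We now show that the examples can be chosen deterministically.

**Theorem 1.** For every $n\ge1$ and $\epsilon>0$, there is a constant $K=K(n,\epsilon)$ with the following property. Let $\ell$ be any loss with values in $[0,1]$, let $A$ be any deterministic rule on $n$ examples, and let $m\ge K$. Then there is a deterministic machine $\mathcal L$ on $m$ examples such that

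$$C^{(m)}(\mathcal L)\le\frac Km\qquad\text{and}\qquad R(\mathcal L)\le R(A)+\epsilon\quad\text{for every }P.$$

The machine applies $A$ to $n$ of its training examples, and the capacity bound holds even if those examples are released.

*Proof.* Assume $\epsilon\le1/4$, and round the loss down to multiples of $\epsilon$. This lowers each risk by at most $\epsilon$. We prove the theorem for the rounded loss with additional risk $2n\epsilon+o(1)$, which suffices after rescaling $\epsilon$. We regard the output as the multiset $z_T$ to which $A$ is applied.

*Step 1: Placing points inside blocks.* For an $n$-set $T$, define the held-out loss

$$F(T)=\frac1{m-n}\sum_{i\notin T}\ell(A(z_T),z_i).$$

If $T$ is uniformly random, then $\mathbb E F(T)=R(A)$.

Let $c=(c_1,\dots,c_n)$ be a list of blocks longer than $\delta m/2$, in which block $a$ occurs $q_a$ times. Consider the sets $T$ with $q_a$ positions in block $a$ for each $a$, and let $\bar F(c)$ be the average of $F$ over them. By Lemma 1, the loss at $i\notin T$ depends only on the block $a$ of $i$ and on the number $t$ of positions of $T$ that precede $i$ in this block. Call this loss $\theta_{a,t}$.

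In each block of $c$, take the least $t\in\{0,\dots,q_a\}$ minimizing $\theta_{a,t}$, and select the first $t$ and the last $q_a-t$ positions. Call the resulting set $T(c)$. Every unselected position now has the smallest loss available in its block, so

$$F(T(c))\le\bar F(c).\tag{2}$$

If the blocks of $c$ are listed, their values $\theta_{a,t}$ can be computed from the skeleton, because $q_a+1\le r$. Hence $z_{T(c)}$ is a function of $\sigma$ and $c$.

*Step 2: A randomized reference machine.* Let $\eta=\min\{1,(\lambda/\epsilon-1)_+\}$. With probability $\eta$, choose $T^*$ uniformly at random. The other case can occur only if $\lambda<2\epsilon$. In that case, draw $c_1,\dots,c_n$ independently from

$$w_a=\frac{(N_a/m-\delta)_+}{1-\lambda}$$

and put $T^*=T(c)$. The output is $H^*=z_{T^*}$. The law of $T^*$ depends only on the pattern.

The distribution $w$ has overlap at least $1-\lambda$ with the law of the block of a random position. So the block counts of $c$ are within total variation $n\lambda+n^2/m$ of those of a uniform $n$-set. By (2),

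$$\mathbb EF(T^*)\le R(A)+2n\epsilon+n^2/m.\tag{3}$$

Now replace $U_1$ by $U'$. If $\sigma=\sigma'$, each $N_a$ changes by at most one. The probabilities $\eta$ and $(1-\eta)\prod_tw_{c_t}$ then change by $O(1/m)$, and the output for each of the $O(1)$ lists $c$ is unchanged. A uniform subsample avoids $U_1$ with probability $1-n/m$. By Lemma 4, the two outputs can thus be coupled to agree with probability $1-O(1/m)$. The second output is independent of $U_1$, so

$$\mathbb E\,\Gamma_g(H^*)=O(1)\quad\text{for all centered tests }g.\tag{4}$$

The empirical loss differs from $F$ by at most $n/m$. By (1), (3) and (4), the reference machine has risk at most $R(A)+2n\epsilon+O(1/m)$.

*Step 3: The deterministic machine.* On a fragmented pattern, select the set $T_\phi$ that Lemma 3 provides for the law of $T^*$.

On a coarse pattern, $\eta=0$ and there are $j$ heavy blocks, where $1\le j<1/\delta$. Their lengths form a vector $\nu\in\mathbb Z^j$, which determines $\lambda$ and $w$. We shall select $T(c(\nu))$ for a list $c(\nu)\in[j]^n$ fixed in advance. If $j=1$, there is only one list.

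For $j\ge2$, call $\nu$ *admissible* if its entries exceed $\delta m$, their sum is at most $m$, and $\lambda\le\epsilon$. On each line parallel to $\mathbf e_1-\mathbf e_2$, visit the admissible vectors in order of increasing $\nu_1$. Keep a balance for each list, initially zero. At $\nu$, do the following:

1. Add $\prod_tw_{c_t}$ to the balance of every list $c$.
2. Let $c(\nu)$ be the first list with the largest balance.
3. Subtract one from that balance.

After each visit, the balances sum to zero and all exceed $-1$. Hence they are at most $j^n$ in absolute value. In other words, the errors

$$\Delta(\nu,c)=\mathbb I\{c(\nu)=c\}-\prod_tw_{c_t},$$

set to zero for inadmissible $\nu$, have bounded partial sums along these lines.

Let $H$ be the resulting output. It is a function of the sorted sample.

*Step 4: Comparing the two machines.* We claim that

$$\mathbb E\,\Gamma_g(H)-\mathbb E\,\Gamma_g(H^*)=O(1)\quad\text{for every test }g.\tag{5}$$

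Fragmented patterns contribute at most $1$, by Lemma 3. Coarse patterns with one heavy block contribute nothing.

For a set $J$ of at least two indices of listed blocks and a list $c\in[|J|]^n$, put

$$\Delta_{J,c}(N)=\Delta(N_J,c)\,\mathbb I\{N_a\le\delta m\text{ for all }a\notin J\}.$$

Let $h_{J,c}(\sigma)$ be the output of Step 1 when $c$ is read as a list of blocks in $J$. The remaining contribution to (5) is

$$\sum_{J,c}\mathbb E\,\Delta_{J,c}(N)\,\Gamma_g(h_{J,c}(\sigma)),\tag{6}$$

where a term is zero if $J$ contains an unlisted index. There are $O(1)$ terms.

Fix one of them. Let $a<b$ be the first two elements of $J$, let $v=\mathbf e_a-\mathbf e_b$, and put $\Phi(\sigma,N)=\sum_{t\ge1}\Delta_{J,c}(N-tv)$. By Step 3, $\Phi=O(1)$. Also,

$$\Delta_{J,c}(N)=\Phi(\sigma,N+v)-\Phi(\sigma,N).$$

Lemma 5, applied to the test $g(u,h_{J,c}(\sigma))$, bounds the term by $O(1)$. This proves (5).

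Equations (4) and (5) give capacity $O(1/m)$. For any $f$ with values in $[0,1]$, the test $g(u,h)=m^{-1/2}f(h)$ in (5) gives

$$\mathbb Ef(H)-\mathbb Ef(H^*)=O(m^{-1/2}).\tag{7}$$

Taking $f(h)$ to be the true risk of $A(h)$ completes the proof. ∎

A two-point argument shows that randomness cannot improve this rate. Put $x_z(h)=\ell(h,z)-\inf_{h'}\ell(h',z)$. For $0<\gamma\le1$, call a problem *$\gamma$-nontrivial* if there are observations $y,y'$ with $x_y(h)+x_{y'}(h)\ge\gamma$ for all $h$.

**Lemma 6.** In a $\gamma$-nontrivial problem, every machine, randomized or not, whose excess risk is at most $\gamma/10$ for all $P$ has capacity at least $\gamma^2/(25m)$.

*Proof.* Give $y'$ probability $p$ and $y$ probability $1-p$, and let $f(p)=\mathbb E\,x_y(H)$. Put $t=\gamma/10$. The risk guarantee at $p=t$ gives $(1-t)f(t)\le2t$, so $f(t)\le\gamma/4$. The same argument for $x_{y'}$ gives $f(1-t)\ge3\gamma/4$. Hence $f'(p)\ge\gamma/2$ for some $p\in[t,1-t]$. Differentiating the law of the sample and using (1), we obtain

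$$\frac{\gamma^2}{25}\le p(1-p)f'(p)=m\operatorname{Cov}\big(\mathbb I\{Z_{trn}=y'\},\,x_y(H)\big)\le m\,C^{(m)}(\mathcal L).\qquad∎$$

**Corollary 1.** Suppose that a $\gamma$-nontrivial problem has a deterministic learner whose excess risk tends to zero uniformly in $P$. Fix $0<\epsilon\le\gamma/10$. Then the least capacity of a machine with excess risk at most $\epsilon$ for all $P$ is $\Theta(1/m)$, both with and without randomness.

*Proof.* Apply Theorem 1, with $\epsilon/2$, to a rule of excess risk at most $\epsilon/2$. The lower bound is Lemma 6. ∎

**Example 2.** Corollary 1 covers agnostic classification over any VC class with at least two members. It also covers nontrivial bounded Lipschitz convex problems in a separable Hilbert space. There, regularized empirical risk minimization is a deterministic learner, although uniform convergence can fail [16].

## V. Interpreting the Role of Randomness

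Step 1 above moved the selected points to the ends of their blocks, in whichever direction favored the loss. In this section, we examine tasks for which this move is harmless and tasks for which it is unavailable.

### A. Determinism and Finite Observation Spaces

**Corollary 2.** Let $\mathcal Z$ be finite, and fix $n$ and $\epsilon>0$. For large $m$, there is a deterministic machine of capacity $O(1/m)$ whose output is within total variation $\epsilon$ of a multiset of $n$ independent draws from $P$, for every $P$. The constant may depend on $|\mathcal Z|$.

*Proof.* Repeat the proof of Theorem 1 with the zero loss, including the values $z_Y$ in the color of $Y$. The blocks are now the groups of equal observations, so $z_T$ depends only on the block counts of $T$. By Step 2, $H^*$ is within $2n\epsilon+n^2/m$ of a uniform subsample. Apply (7) and rescale $\epsilon$. ∎

With $n=1$, this imitates the randomized machine of [1] deterministically, with the same order of capacity.

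### B. Determinism and Several Losses

We first bound the capacity of releasing fixed order statistics.

**Lemma 7.** For a fixed set $T$ of $q\ge1$ positions and a centered test $g$, we have $\mathbb E|\Gamma_g(z_T)|\le6\sqrt{qm}$.

*Proof.* Condition on the selected $U_{(j)}$. They divide $[0,1]$ into $q+1$ gaps. Gap $t$ has length $D_t$ and contains a fixed number $n_t$ of independent uniform points. Let $\bar g_t$ be the mean of $g(\cdot,z_T)$ on it, so that $\sum_tD_t\bar g_t=0$.

The selected points contribute at most $q$. The others contribute a sum with conditional variance at most $m$ and conditional mean $\sum_t(n_t-(m+1)D_t)\bar g_t$. Since $D_t$ has the beta distribution, $(m+1)D_t$ has mean $n_t+1$ and variance at most $n_t+1$. Therefore

$$\mathbb E|\Gamma_g(z_T)|\le q+\sqrt m+(q+1)+\sqrt{(q+1)(m+1)}\le6\sqrt{qm}.\qquad∎$$

**Theorem 2.**

1. Let $\ell_1,\dots,\ell_d$ be losses with values in $[0,1]$, let $A$ be a deterministic rule on $n$ examples, and let $\epsilon>0$. For $m\ge K=K(n,\epsilon,d)$, there is a deterministic machine of capacity at most $K/\sqrt m$ whose risk exceeds that of $A$ by at most $\epsilon$, for each loss and each $P$.
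2. Let $\mathcal Z=\mathcal H=\mathbb N$, $\ell_1=\mathbb I\{z<h\}$ and $\ell_2=\mathbb I\{z>h\}$. Fix $0<\gamma\le1/2$. Every deterministic machine whose two risks are at most $1-\gamma$ for all $P$ satisfies
$$C^{(m)}(\mathcal L)\ge(1-o(1))\sqrt{\frac{2\gamma(1-\gamma)}{\pi m}}.$$

*Proof.* Part 1 is proved in Appendix B. For part 2, color each $m$-subset of $\mathbb N$ by the number $j$ of its elements below $H$. By Ramsey's theorem, $j$ is constant on the $m$-subsets of an infinite set. Let $P$ be uniform on $M$ elements of that set. We let $M\to\infty$ with $m$ fixed, so ties become negligible.

Put $X=P\{z:z<H\}$. In the absence of ties, $U_{(j)}\le X\le U_{(j+1)}$, where $U_{(0)}=0$ and $U_{(m+1)}=1$. The first risk is $\mathbb EX$, and the second is at least $1-\mathbb EX-1/M$. Hence

$$\frac j{m+1}\le1-\gamma\qquad\text{and}\qquad\frac{j+1}{m+1}\ge\gamma.$$

Given $H$, the set $\{z:z<H\}$ has probability $X$ under $P$, but it contains a fraction $j/m$ of the training set. Thus

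$$C^{(m)}(\mathcal L)\ge\mathbb E\,|U_{(j)}-j/m|-\frac1{m+1}.$$

Along any subsequence with $j/m\to p\in[\gamma,1-\gamma]$, the variable $\sqrt m(U_{(j)}-j/m)$ converges in law to a centered normal variable of variance $p(1-p)$. Fatou's lemma gives the bound. ∎

**Example 3.** In part 2, the rule $A(z)=z$ has both risks at most $1/2$. So does a random training example, whose capacity is at most $1/m$. A deterministic machine with the same guarantee has capacity at least $(1-o(1))/\sqrt{2\pi m}$. The two rates compared in [1] therefore describe a true separation for medians, although Corollary 2 removes it for bits.

### C. Determinism and Subsampling

Finally, suppose that no loss is specified in advance. A *subsampler* releases a nonempty sub-multiset of its training set. It is *$\epsilon$-representative* if, for every $P$, the law of a uniformly chosen released example is within total variation $\epsilon$ of $P$. One random training example is $0$-representative and has capacity at most $1/m$.

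**Theorem 3 (The Fourth-Root Law).** For $\mathcal Z=\mathbb N$ and fixed $0<\epsilon<1$, the least capacity of a deterministic $\epsilon$-representative subsampler is $\Theta(m^{-1/4})$.

*Proof.* See Appendix C. ∎

Informally, Ramsey's theorem forces the machine to release fixed order statistics. Each explores a range of probability about $m^{-1/2}$, so about $\sqrt m$ are needed. Together they reveal the exact number of training examples between any two of them.

## VI. Conclusions

This paper determines when randomness improves the rate of learning capacity. At fixed accuracy, the results are as follows.

1. For one loss, every deterministic learner can be converted into one with capacity $O(1/m)$. On nontrivial problems, randomness does not improve this rate.
2. On a finite observation space, random subsampling itself can be imitated deterministically with capacity $O(1/m)$.
3. For any fixed number $d\ge2$ of losses, the optimal deterministic rate is $m^{-1/2}$ in the worst case.
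4. For representative subsampling on $\mathbb N$, the optimal deterministic rate is $m^{-1/4}$.

Theorem 1 is an existence result. Its machine is not computationally efficient, and the proof gives a constant that is at least exponential in $n/\epsilon$. Whether $K(n,\epsilon)$ can be made polynomial remains open.

## Appendix A: Proof of Lemma 2

We first show that deletions from different blocks can usually be told apart.

**Claim.** If $j_0<\dots<j_{2r}$ and the patterns $\phi-j_a$ are all equal, then $j_0,\dots,j_{2r}$ lie in one block.

*Proof.* Let $Y$ be an $r$-set with $j_a\notin Y$. Since $\phi-j_a=\phi-j_b$, the following *move $(a,b)$* preserves its color: shift every element of $Y$ between $j_a$ and $j_b$, including $j_b$, one step toward $j_a$.

While $Y$ meets $[j_r,j_{2r}]$, some $j_a$ with $a<r$ is outside $Y$, and we apply $(a,2r)$. Eventually $Y$ avoids $[j_r,j_{2r}]$.

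Next, while $Y$ meets $[j_0,j_r]$, apply $(r,0)$ if $j_r\notin Y$, and apply $(2r,r)$ otherwise. During this phase, $Y\cap(j_r,j_{2r}]$ is an initial segment of $(j_r,j_{2r}]$. When $j_r\in Y$, this segment has at most $r-1$ elements, so $j_{2r}\notin Y$ and the move is allowed. Each move increases the sum of $Y$, so the phase ends.

The elements of $Y$ in $[j_0,j_{2r}]$ are now consecutive and start at $j_r+1$. The other elements have not moved. Hence the color of $Y$ depends only on $Y\setminus[j_0,j_{2r}]$, and this interval contains no cut. ∎

Put $s=3r+2$ and $k=9s$, so that $\delta=\epsilon/(2k)$. Since $\binom{2m}m\ge4^m/(2\sqrt m)$, it suffices to show that $O(4^mm^{-s})$ sets $B$ satisfy $\psi|B=\phi$.

Call $B\subseteq[2m]$ *regular* if every interval $I\subseteq[2m]$ satisfies

$$\big||I\cap B|-|I\setminus B|\big|\le\sqrt{|I|}\,\ln m.$$

By Hoeffding's inequality, at most $4^m\cdot8m^2e^{-(\ln m)^2/2}$ subsets are irregular, which is negligible. Let $\mathcal F$ be the family of regular $B$ with $\psi|B=\phi$.

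*Case 1: $\phi$ has at least $\sqrt m$ cuts.* Put $L=2rk^2$ and $t=\lfloor\sqrt m/L\rfloor-1$. Take $L$ disjoint intervals of positions, called windows, each containing both positions of $t$ cuts. Fix a witness for each of these cuts.

Choose $k$ windows uniformly at random. A cut in a chosen window is *spoiled* if its witness meets another chosen window. The expected number of spoiled cuts is at most $kt\cdot rk/L=t/2$. Fix a choice $V_1,\dots,V_k$ with at most $t/2$ spoiled cuts.

Let $\phi_a$ be $\phi$ with all chosen windows except $V_a$ deleted. The unspoiled cuts in $V_a$ survive, so $V_a$ meets more than $t/2$ blocks of $\phi_a$. Take one position of $V_a$ from each such block. By the Claim, at most $2r$ of these positions give the same pattern when deleted. Hence $\phi_a-j$ takes at least $t/(4r)$ values as $j$ ranges over $V_a$.

If $D=\{j_1,\dots,j_k\}$ with $j_a\in V_a$, then $\phi_a-j_a$ is the restriction of $\phi-D$ to a set of positions that does not depend on $D$. So there is a family $\mathcal D$ of at least $(t/(4r))^k=\Omega(m^{k/2})$ sets $D$ whose patterns $\phi-D$ are distinct.

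Map $(B,D)\in\mathcal F\times\mathcal D$ to $B\setminus B(D)$. The image determines $\phi-D$, and hence $D$. Each deleted element then lies in a known gap of the image. By regularity, these gaps have length $O(\ln^2m)$. Therefore

$$|\mathcal F|\,|\mathcal D|=O(4^m\ln^{2k}m),$$

which gives $|\mathcal F|=O(4^mm^{-s})$.

*Case 2: $\phi$ has fewer than $\sqrt m$ cuts.* Blocks shorter than $m^{1/3}$ contribute $O(m^{-1/6})$ to $\lambda$, which is at most $\epsilon/2$. Every other block contributes at most $\delta$. So we can choose $k=\epsilon/(2\delta)$ blocks with lengths $N_1,\dots,N_k\ge m^{1/3}$.

For $\kappa\in\{0,\dots,\lfloor m^{1/9}\rfloor\}^k$, let $\mathcal F_\kappa$ consist of the sets obtained from members of $\mathcal F$ by deleting $\kappa_a$ elements of the $a$-th chosen block for each $a$, keeping its first and last elements. By Lemma 1, no blocks merge. The induced pattern therefore determines $\kappa$, and the families $\mathcal F_\kappa$ are disjoint.

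Each $B\in\mathcal F$ produces $\prod_a\binom{N_a-2}{\kappa_a}$ members of $\mathcal F_\kappa$. By regularity, the interval of $[2m]$ spanned by its $a$-th chosen block contains at most $M_a=\lfloor N_a+2\sqrt{N_a}\ln m\rfloor$ elements outside $B$. These intervals can be recovered from the smaller set. Hence each member of $\mathcal F_\kappa$ comes from at most $\prod_a\binom{M_a+\kappa_a}{\kappa_a}$ members of $\mathcal F$. Moreover,

$$\binom{M_a+\kappa_a}{\kappa_a}\Big/\binom{N_a-2}{\kappa_a}\le\exp O\Big(\frac{\kappa_a\ln m}{\sqrt{N_a}}+\frac{\kappa_a^2}{N_a}\Big)=1+o(1).$$

Thus $|\mathcal F_\kappa|\ge|\mathcal F|/2$. There are at least $m^{k/9}=m^s$ vectors $\kappa$, so $|\mathcal F|\le2\cdot4^mm^{-s}$. ∎

## Appendix B: Proof of Theorem 2, Part 1

Round all $d$ losses and include them all in the pattern. Section III applies unchanged, with constants that also depend on $d$. We alter only the placement $T(c)$ in the proof of Theorem 1.

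Fix a grid $G=\{\lceil tm/M\rceil:1\le t\le M\}$, where $M$ is a large constant. In block $a$, select the grid positions nearest to the fractions $1/(q_a+1),\dots,q_a/(q_a+1)$ of the block. For large $M$, these are distinct and lie in the block. Under uniform placement, the $q_a+1$ gaps have equal expected sizes. We can therefore choose $M$ so that $|F(T(c))-\bar F(c)|\le\epsilon$ for every loss. Define $H^*$ and $H$ as before, using this placement.

*Capacity.* On coarse patterns, $H=z_T$ for an $n$-set $T\subseteq G$. On fragmented patterns, Lemma 3 lets us replace $H$ by $H^*$, which uses either such a set or a uniform one. For a centered test, Lemma 7 gives

$$\mathbb E\,\Gamma_g(H)\le1+\sum_{T\subseteq G,\,|T|=n}\mathbb E|\Gamma_g(z_T)|+\max_{|T|=n}\mathbb E|\Gamma_g(z_T)|=O(\sqrt m).$$

*Risk.* Fix one of the losses. As in (3), the empirical risk of the reference machine is at most $R(A)+(2n+1)\epsilon+O(1/m)$. By Lemma 3, passing to $H$ on fragmented patterns changes it by at most $1/m$.

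On a coarse pattern with heavy blocks $J$, at most $\epsilon m$ positions lie outside those blocks. So the empirical loss of $A(z_{T(c)})$ is within $2\epsilon+\sum_{a\in J}|N_a/m-p_a|+O(1/m)$ of

$$f_{J,c}(\sigma)=\sum_{a\in J}\frac{p_a}{q_a+1}\sum_{t=0}^{q_a}\theta_{a,t}\in[0,1].$$

The argument for (6), with the test $m^{-1/2}f_{J,c}(\sigma)$, shows that $\mathbb E\,\Delta_{J,c}(N)f_{J,c}(\sigma)=O(m^{-1/2})$. Also, $\sum_{J,c}|\Delta_{J,c}(N)|\le2$. By Lemma 4, passing to $H$ on coarse patterns changes the empirical risk by at most $4\epsilon+O(m^{-1/2})$.

The true and empirical risks differ by at most the capacity. Rescaling $\epsilon$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $b_i(u)=\Pr(\mathrm{Bin}(m-1,u)=i)$. The density of $U_{(j)}$ is $m\,b_{j-1}(u)$.

*Upper bound.* Let $s=\lceil\beta\sqrt m\rceil$ and $q=\lfloor m/s\rfloor$, and release the examples at positions $s,2s,\dots,qs$. The $U$-value of a random released example has density

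$$\frac mq\Pr\big(\mathrm{Bin}(m-1,u)\equiv-1\ \ (\mathrm{mod}\ s)\big).$$

Since the binomial distribution is unimodal, each residue class has probability within $2\max_ib_i(u)=O\big((mu(1-u))^{-1/2}\big)$ of $1/s$. Integrating over $u$ shows that the density is within $O(\beta)+o(1)$ of uniform in total variation. Applying $Q$ cannot increase this distance. So the subsampler is $\epsilon$-representative for a small constant $\beta$ and large $m$. By Lemma 7, its capacity is at most $6\sqrt{q/m}=O(m^{-1/4})$.

*Lower bound.* By Ramsey's theorem, the subsampler releases the same set of positions $T$ on all $m$-subsets of some infinite set. Let $P$ be uniform on $M$ elements of that set, and let $M\to\infty$ with $m$ fixed.

Put $t=(1-\epsilon)^{-1/2}$, and let $E\subseteq[0,1]$ be the set of points within $t/\sqrt m$ of $\{j/(m+1):j\in T\}$. Each $U_{(j)}$ has variance at most $1/(4m)$. So each released $U$-value lies in $E$ with probability at least $1-(1-\epsilon)/4$. As $M\to\infty$, the probability of $Q(E)$ under $P$ tends to the length of $E$. Representativeness therefore forces this length to be at least $3(1-\epsilon)/4$.

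Take a maximal subset of $T$ whose elements are at least $\sqrt m$ apart. Intervals of length $2(t+1)/\sqrt m$, one for each of its elements, cover $E$. So this subset has $\Omega(\sqrt m)$ elements. All but at most one of its consecutive pairs $j<j'$ satisfy $\sqrt m\le k\le m/2$, where $k=j'-j$.

For such a pair, in the absence of ties, the interval $(z_j,z_{j'}]$ is determined by the output and contains exactly a fraction $k/m$ of the training set. Its probability under $P$ is within $1/M$ of $U_{(j')}-U_{(j)}$. This difference has the law of $U_{(k)}$, whose density is $O(m/\sqrt k)$ by Stirling's formula. Hence

$$\mathbb E\big|U_{(j')}-U_{(j)}-k/m\big|=\Omega(\sqrt k/m)=\Omega(m^{-3/4}).$$

The intervals are disjoint. As $M\to\infty$, the mutual affinity is thus at least half the sum of these expectations, up to a vanishing error. This gives

$$C^{(m)}(\mathcal L)=\Omega\big(\sqrt m\cdot m^{-3/4}\big)=\Omega(m^{-1/4}).\qquad∎$$
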